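# Continuous decompositions of closed convex sets along their recession cones

Claude

*Autonomous unpublished manuscript*

**Abstract** A closed convex set $A\subset\mathbb R^n$ containing no line is the sum of its minimal recession-compatible subset $A_p$ and its recession cone $K$. We determine the cones for which the two summands of a point can be chosen continuously. Such a choice exists for all $A$ with recession cone $K$ if and only if $K=\{0\}$ or $n\le2$. It exists for all such $A$ with closed $A_p$ if and only if $K$ has no face of dimension between $2$ and $n-2$. For every cone with such a face, we construct a set for which $A_p$ is compact and convex and every choice jumps by the whole diameter of $A_p$. As an application, we characterize the compact convex sets whose Minkowski sums with all compact convex sets split continuously.

**Keywords** Recession cone · Recession-compatible subset · Pareto set · Continuous selection · Minkowski sum

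## 1 Introduction

Throughout, $A$ is a nonempty closed convex subset of $\mathbb R^n$ containing no line, and $K=A_\infty$ is its recession cone. The Pareto set of $A$ is
$$A_p=\{x\in A: A\cap(x-K)=\{x\}\}.$$
He and Sun [6] proved that
$$A=A_p+K, \tag{1}$$
and that $A_p$ lies in every other subset of $A$ with this property. Thus $A_p$ is the minimal recession-compatible subset of $A$. For related results on the domination property and on Motzkin decompositions, see [5,7,8].

The proof in [6] moves a given point along finitely many boundary rays until it reaches $A_p$. It does not say how the end point depends on the starting point. Call a map $s:A\to A_p$ a *decomposition* of $A$ if $x-s(x)\in K$ for all $x\in A$. In the language of vector optimization, $s$ replaces each feasible outcome by an efficient outcome that is at least as good.

– **Question.** *Can (1) be realized by a continuous decomposition? If not, which recession cones are responsible?*

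A decomposition fixes every point of $A_p$. A continuous one is therefore a retraction, and $A_p$ must be closed. For the coordinatewise order, the Pareto set need not be closed in $\mathbb R^3$ [1]. For the same order, Peleg [9] showed that a closed Pareto set is a retract of a closed convex set. This suggests that closedness might be the only obstruction.

Our main result, Theorem 2, says exactly when it is:

> *Every $A$ with recession cone $K$ and closed $A_p$ has a continuous decomposition if and only if $K$ has no face of dimension $r$ with $2\le r\le n-2$.*

So closedness suffices for all cones in $\mathbb R^3$, and for the second-order cone in every dimension. It does not suffice for the orthant $\mathbb R^n_+$ with $n\ge4$, or for the positive semidefinite cone of order at least $3$. The counterexamples assume nothing further about $K$. The face need not be exposed, and the boundary of $K$ may be smooth along it.

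The closest earlier work we know concerns the splitting problem of Repovš and Semenov [10]. Balashov and Repovš [2] gave sufficient conditions, strict convexity among them, for a point of a Minkowski sum to split continuously into its summands. They also showed that splitting can fail in $\mathbb R^3$. By Lemma 4 below, a failure for two compact convex sets in $\mathbb R^3$ gives a set in $\mathbb R^4$ with compact $A_p$ and no continuous decomposition, so the phenomenon itself should be credited to them. To our knowledge, the classification of the cones is new, as is the resulting necessary and sufficient condition for splitting.

Section 2 collects the facts we need. Section 3 contains the classification. It also shows that a decomposition of the first Baire class always exists, that a piecewise continuous one need not, and that the existence of a continuous one is a local property of $A$. Section 4 treats Minkowski sums.

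## 2 Notation and some facts

We use the Euclidean norm and the terminology of [11]. A convex set counts as one of its own faces. We do not assume that $A$ has interior points, although all our counterexamples do.

Since $A$ contains no line, $K$ is pointed. We may therefore fix a linear functional $\ell$ with
$$\ell(d)\ge2\|d\|\qquad\text{for all } d\in K. \tag{2}$$
For $x\in A$ and $\varepsilon\ge0$, put
$$\Phi_\varepsilon(x)=\{y\in A:\operatorname{dist}(x-y,K)\le\varepsilon\},\qquad \Phi(x)=\Phi_0(x)=A\cap(x-K).$$
These sets are closed and convex, and they contain $x$. A decomposition is a selection of $x\mapsto\Phi(x)\cap A_p$, and this set is nonempty by (1). Note that $\Phi(y)\subset\Phi(x)$ whenever $y\in\Phi(x)$.

The map $\Phi_\varepsilon$ is *lower semicontinuous* at $x$ if $\operatorname{dist}(z,\Phi_\varepsilon(x_j))\to0$ whenever $z\in\Phi_\varepsilon(x)$ and $x_j\to x$ in $A$. It is enough to check this for $z$ in a dense subset of $\Phi_\varepsilon(x)$.

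**Lemma 1** *Let $x_j\to x$ in $A$, $\varepsilon_j\to\varepsilon$ and $y_j\in\Phi_{\varepsilon_j}(x_j)$. Then $(y_j)$ is bounded and its cluster points lie in $\Phi_\varepsilon(x)$. In particular, $\Phi_\varepsilon(x)$ is compact.*

*Proof* If $\|y_j\|\to\infty$ along a subsequence, then $y_j/\|y_j\|$ has a cluster point of norm one in $A_\infty\cap(-K)=\{0\}$, which is impossible. The rest follows because $A$ is closed and the distance function is continuous. □

**Lemma 2** *For $x\in A$, the set*
$$F(x)=\{d\in K: x-td\in A\text{ for some }t>0\}$$
*is a face of $K$, and $\dim F(x)=\dim\Phi(x)$.*

*Proof* The set $F(x)$ is the cone generated by $x-\Phi(x)$, which is convex and contains $0$. Hence $F(x)$ is a convex cone of the same dimension. Suppose that $d_1,d_2\in K$ and $x-t(d_1+d_2)\in A$ with $t>0$. Adding $td_2$ gives $x-td_1\in A$. Thus $d_1\in F(x)$, and likewise $d_2\in F(x)$. □

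**Lemma 3** *The map $\Phi$ is lower semicontinuous at $x$ in each of the following cases:*

(a) *$\dim F(x)=0$, that is, $x\in A_p$;*

(b) *$x\in\operatorname{int}A$;*

(c) *$\dim F(x)\ge n-1$;*

(d) *$\dim F(x)=1$ and $A_p$ is closed.*

*Proof* Let $x_j\to x$ in $A$. Case (a) holds because $\Phi(x)=\{x\}$ and $x_j\in\Phi(x_j)$.

For (b) and (c), take $z\in\operatorname{ri}\Phi(x)$ and put $z_j=z+x_j-x$. Then $z_j\to z$ and $x_j-z_j=x-z\in K$. It suffices to show that $z_j\in A$ for large $j$.

In case (b), either $z=x$ or the segment from $x$ to $z$ can be prolonged beyond $z$ within $A$. Hence $z\in\operatorname{int}A$, and we are done. We also have $z\in\operatorname{int}A$ when $\dim F(x)=n$.

If $\dim F(x)=n-1$, then $H=\operatorname{aff}\Phi(x)$ is a hyperplane through $x$ and $z$, and $A$ contains a ball $D$ of $H$ centered at $z$. If one of the open sides of $H$ contains a point $a\in A$, then $\operatorname{conv}(D\cup\{a\})\subset A$ contains all points of that side that are sufficiently close to $z$. Now $z_j$ and the point $x_j\in A$ lie either both on $H$ or both on the same open side. Hence $z_j\in A$ for large $j$.

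In case (d), $\Phi(x)$ is a segment $[x,a]$ with $x-a\in K$, and $a$ is its only Pareto point. Choose $a_j\in\Phi(x_j)\cap A_p$. By Lemma 1 and the closedness of $A_p$, we have $a_j\to a$. The segments $[x_j,a_j]\subset\Phi(x_j)$ then converge to $[x,a]$. □

The next lemma is the source of our sets with a prescribed Pareto set.

**Lemma 4** *Let $K\ne\{0\}$ be a closed convex cone and $\lambda$ a linear functional that is positive on $K\setminus\{0\}$. Put $B=\{d\in K:\lambda(d)=1\}$. Let $C\subset\ker\lambda$ be nonempty, compact and convex, and let $A=C+K$. Then $A$ is closed and convex, $A_\infty=K$ and $A_p=C$. Moreover,*
$$\Phi(x)\cap A_p=\{c\in C:x-c\in B\}\qquad\text{for } x\in C+B.$$

*Proof* The first assertions follow from the compactness of $C$. A point $c+d$ with $c\in C$ and $d\in K\setminus\{0\}$ is not in $A_p$. On the other hand, $\lambda\ge0$ on $A$ while $\lambda(c-d)<0$, so $C\subset A_p$. Finally, $\lambda(x-c)=1$ for $x\in C+B$ and $c\in C$. □

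The base $B$ in Lemma 4 is compact. The faces of $K$ of dimension $r\ge1$ are exactly the cones over the faces of $B$ of dimension $r-1$.

## 3 Continuous decompositions

We begin with what holds for every $A$. The function
$$\psi(y)=\ell(y)+\sqrt{1+\|y\|^2}$$
is strictly convex. By (2), it satisfies $\psi(y+d)\ge\psi(y)+\|d\|$ for $d\in K$. Let $s_\varepsilon(x)$ be the unique minimizer of $\psi$ on $\Phi_\varepsilon(x)$.

**Proposition 1** *The map $s_0$ is a decomposition of $A$. It is continuous at every point where $\Phi$ is lower semicontinuous, in particular at every point of $\operatorname{int}A\cup A_p$. It is also a pointwise limit of continuous maps on $A$.*

*Proof* If $s_0(x)-d\in A$ with $d\in K\setminus\{0\}$, then this point lies in $\Phi(x)$ and has a smaller value of $\psi$. Hence $s_0(x)\in A_p$.

Continuity follows by the usual argument of the maximum theorem [4]. Suppose that $\Phi_\varepsilon$ is lower semicontinuous at $x$, and let $x_j\to x$. Choose $z_j\in\Phi_\varepsilon(x_j)$ with $z_j\to s_\varepsilon(x)$. By Lemma 1, the sequence $s_\varepsilon(x_j)$ is bounded, and each of its cluster points $y$ lies in $\Phi_\varepsilon(x)$. Also $\psi(y)\le\lim\psi(z_j)=\psi(s_\varepsilon(x))$, so $y=s_\varepsilon(x)$. Thus $s_\varepsilon$ is continuous at $x$.

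For $\varepsilon>0$, the map $\Phi_\varepsilon$ is lower semicontinuous everywhere. Indeed, if $y\in\Phi_\varepsilon(x)$ and $0<t<1$, then $z=(1-t)y+tx$ satisfies $\operatorname{dist}(x-z,K)<\varepsilon$. Hence $z\in\Phi_\varepsilon(x')$ for all $x'\in A$ near $x$. So $s_\varepsilon$ is continuous.

Finally, $\psi(s_\varepsilon(x))\le\psi(s_0(x))$. Lemma 1 then gives $s_\varepsilon(x)\to s_0(x)$ as $\varepsilon\downarrow0$. □

By [6, Proposition 1], the points of $A$ outside $\operatorname{int}A\cup A_p$ lie on boundary rays. All discontinuities of $s_0$ are therefore confined to these rays.

Our first theorem shows that, for $n\ge3$, no nonzero cone guarantees continuity by itself. The construction adapts the example in [1] to an arbitrary cone.

**Theorem 1** *Let $K\subset\mathbb R^n$ be a pointed closed convex cone. Every closed convex set with recession cone $K$ has a continuous decomposition if and only if $K=\{0\}$ or $n\le2$.*

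*Proof* If $K=\{0\}$ or $n\le2$, every point of $A$ falls under case (a) or (c) of Lemma 3. Hence $s_0$ is continuous.

Let $K\ne\{0\}$ and $n\ge3$. Put $H=\{\ell=1\}$ and $B=K\cap H$. Choose $o\in H\setminus B$, and let $b$ be a point of $B$ farthest from $o$. Let $S$ be the closed ball of $H$ with center $2o-b$ and radius $2\|b-o\|$. Then $B\subset S$, and the relative boundary $\Sigma$ of $S$ meets $B$ only at $b$. Define
$$A=\operatorname{conv}(\{0\}\cup S)+K.$$
This set is closed and has recession cone $K$. Since $0\in A$ and $b\in K\setminus\{0\}$, we have $b\notin A_p$.

Suppose that a point $p\in\Sigma\setminus\{b\}$ is not in $A_p$. Then $p=(1-t)y+d$ with $y\in S$, $t\in[0,1]$ and $d\in K\setminus\{0\}$. Applying $\ell$ gives $\ell(d)=t$. Hence $t>0$ and $d=t\beta$ with $\beta\in B\subset S$. Since $p$ is an extreme point of $S$, it follows that $p=\beta\in B$, a contradiction.

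Thus $\Sigma\setminus\{b\}\subset A_p$. The sphere $\Sigma$ has dimension $n-2\ge1$, so $b\in\operatorname{cl}A_p$. Hence $A_p$ is not closed, and no decomposition is continuous. □

We now assume that $A_p$ is closed. The negative half of the main theorem rests on the following construction. We choose normal directions so close to a face of $B$ that a negligible perturbation steers the contact point on $B$ to either end of a segment in that face. The set $C$ is built so that the same perturbation leaves the contact point on $C$ unchanged.

**Proposition 2** *Let $B\subset\mathbb R^m$ be a compact convex set having a face $F$ with $1\le\dim F\le m-2$. Then there exist a compact convex set $C$ with nonempty interior and a convergent sequence $(x_j)$ in $C+B$ with the following properties:*

(i) *for each $j$, exactly one point $p_j\in C$ satisfies $x_j-p_j\in B$;*

(ii) *the sequence $(p_j)$ has two cluster points at distance $\operatorname{diam}C$.*

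*Proof* The assertion is invariant under translations and dilations of $B$. We may therefore assume that $[-u,u]\subset F$ for a unit vector $u$.

*Step 1: two supporting directions.* The origin is not interior to $B$, since otherwise $F=B$ would have dimension $m$. So there is a unit vector $v$ with $\langle v,\cdot\rangle\le0$ on $B$. Put $G=B\cap v^\perp$.

The origin is not interior to $G$ relative to $v^\perp$ either. Otherwise the face $F$ would contain a neighborhood of $0$ in $v^\perp$, and $\dim F\ge m-1$. So there is a unit vector $w\in v^\perp$ with $\langle w,\cdot\rangle\le0$ on $G$. Since $\pm u\in B$, we get first $\langle v,u\rangle=0$ and then $\langle w,u\rangle=0$.

Let $\sigma(t)=\max_{b\in B}\langle v+tw,b\rangle$. We claim that
$$0\le\sigma(t)=o(t)\qquad\text{as } t\downarrow0. \tag{3}$$
If $b(t)$ is a maximizer, then
$$0\le\sigma(t)\le t\langle w,b(t)\rangle,\qquad -t\langle w,b(t)\rangle\le\langle v,b(t)\rangle\le0.$$
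The second chain shows that all cluster points of $b(t)$ as $t\downarrow0$ lie in $G$. Hence $\limsup_{t\downarrow0}\langle w,b(t)\rangle\le0$, and the first chain gives (3).

*Step 2: the set $C$.* By (3), we can choose $t_j\in(0,1]$ for $j\ge1$ such that
$$t_{j+1}\le t_j/4,\qquad \sigma(t_j)\le\eta_j/j^2,\qquad\text{where } \eta_j=2^{-j}t_j.$$
Put
$$v_j=v+t_jw,\qquad q_j=2^{-j}w-\tfrac14\eta_jv,\qquad p_j=(-1)^j\sqrt{1-\|q_j\|^2}\,u+q_j.$$
The $p_j$ are unit vectors, with $p_{2j}\to u$ and $p_{2j+1}\to-u$. Let $D$ be the closed ball with center $-v/2$ and radius $1/4$, and define
$$P=\{u,-u,p_1,p_2,\dots\}\cup D,\qquad C=\operatorname{conv}P.$$
The set $P$ is compact. So $C$ is compact, has nonempty interior, lies in the unit ball and has diameter $2$.

We have $\langle v_j,p_i\rangle=2^{-i}(t_j-t_i/4)$. This number equals $3\eta_j/4$ for $i=j$. It is at most $\eta_j/2$ for $i>j$, and at most $0$ for $i<j$. Also $\langle v_j,\pm u\rangle=0$, and $\langle v_j,\cdot\rangle\le-\frac12+\frac{\sqrt2}4<0$ on $D$. Therefore
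$$\langle v_j,p_j-p\rangle\ge\eta_j/4\qquad\text{for all } p\in P\setminus\{p_j\}. \tag{4}$$

*Step 3: steering the contact point on $B$.* Put $f_j=(-1)^{j+1}u\in B$, and let $b_j$ be the projection of $f_j+v_j/\eta_j$ onto $B$. Then $b_j$ maximizes $\langle\nu_j,\cdot\rangle$ on $B$, where
$$\nu_j=v_j+\eta_j(f_j-b_j).$$
In particular, $\langle\nu_j,f_j-b_j\rangle\le0$. Since $\langle v_j,f_j\rangle=0$, this gives
$$\eta_j\|f_j-b_j\|^2\le\langle v_j,b_j\rangle\le\sigma(t_j)\le\eta_j/j^2.$$
Thus $\|f_j-b_j\|\le1/j$ and $\|\nu_j-v_j\|\le\eta_j/j$. For $j>8$, it follows from (4) that
$$\langle\nu_j,p_j-p\rangle\ge\eta_j\Big(\frac14-\frac2j\Big)>0\qquad\text{for all } p\in P\setminus\{p_j\}.$$
So $p_j$ is the unique maximizer of $\langle\nu_j,\cdot\rangle$ on $C$.

Put $x_j=p_j+b_j$ for $j>8$. If $x_j=c+b$ with $c\in C$ and $b\in B$, then both $c$ and $b$ must maximize $\langle\nu_j,\cdot\rangle$ on their sets. Hence $c=p_j$, which is (i). Since $p_j+f_j\to0$ and $b_j-f_j\to0$, we have $x_j\to0$. The cluster points of $(p_j)$ are $u$ and $-u$, which is (ii). □

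We can now prove the main result. The *oscillation* of a map at $x$ is the infimum of the diameters of the images of neighborhoods of $x$.

**Theorem 2** *For a pointed closed convex cone $K\subset\mathbb R^n$, the following statements are equivalent:*

(a) *$K$ has no face of dimension $r$ with $2\le r\le n-2$;*

(b) *every closed convex set $A$ with $A_\infty=K$ and closed $A_p$ has a continuous decomposition;*

(c) *every closed convex set $A$ with $A_\infty=K$ and compact convex $A_p$ has a continuous decomposition.*

*If (a) fails, there is a full-dimensional closed convex set $A$ with $A_\infty=K$ and compact convex $A_p$, and a point of $A$ at which every decomposition has oscillation $\operatorname{diam}A_p>0$.*

*Proof* Assume (a), and let $A_p$ be closed. By Lemma 2, each $x\in A$ has $\dim F(x)\le1$ or $\dim F(x)\ge n-1$. By Lemma 3, $\Phi$ is lower semicontinuous everywhere. Proposition 1 shows that $s_0$ is continuous, which proves (b). Clearly (b) implies (c).

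Suppose that (a) fails. The base $B=K\cap\{\ell=1\}$ then has a face of dimension between $1$ and $n-3$. Apply Proposition 2 to a translate of $B$ in the space $\ker\ell$, which has dimension $m=n-1$, and translate back. We obtain a compact convex set $C\subset\ker\ell$ of dimension $n-1$ and a sequence $x_j\to\bar x$ in $C+B$ with properties (i) and (ii).

Let $A=C+K$, which is full-dimensional. By Lemma 4, $A_\infty=K$ and $A_p=C$, and every decomposition satisfies $s(x_j)=p_j$. By (ii), the oscillation of $s$ at $\bar x$ is $\operatorname{diam}C$. This proves the last assertion and shows that (c) fails. □

**Example 1** Condition (a) is vacuous for $n\le3$. It holds for the second-order cone, whose proper nonzero faces are rays. For $n\ge4$, it fails for every pointed polyhedral cone of dimension at least $2$. It also fails for the positive semidefinite cone of order $k\ge3$, which has a face of dimension $3$ in a space of dimension $k(k+1)/2\ge6$.

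For the orthant, the failure is much more extensive than a single jump. Every selection problem for a convex-valued map with compact graph in finite dimensions occurs inside a decomposition problem.

**Theorem 3** *Let $k,q\ge1$ and $n=k+q+2$. Let $Z$ be a nonempty compact subset of $\{z\in\mathbb R^q:\|z\|<1/2\}$, and let $\Lambda:Z\rightrightarrows\mathbb R^k$ have nonempty convex values and compact graph. Then there exist a closed convex set $A$ with $A_\infty=\mathbb R^n_+$ and compact convex $A_p$, and a continuous injection $\iota:Z\to A$, with the following property. For each $z\in Z$, the first $k$ coordinates map $\Phi(\iota(z))\cap A_p$ bijectively onto $\Lambda(z)$.*

*Proof* For $z\in Z$ and $y\in\Lambda(z)$, put
$$\gamma(z)=\Big(z,\ \|z\|^2-\sum_i z_i\Big)\in\mathbb R^{q+1},\qquad c(z,y)=\Big(y,\ -\|z\|^2-\sum_i y_i,\ \gamma(z)\Big)\in\mathbb R^n.$$
Let $C$ be the convex hull of all these points, and let $A=C+\mathbb R^n_+$. The set $C$ is compact, and the coordinates of each of its points sum to zero. By Lemma 4, $A_\infty=\mathbb R^n_+$ and $A_p=C$.

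Let $M$ be an upper bound for all coordinates on $C$, and put $\iota(z)=(M,\dots,M,\gamma(z))$. For $y\in\Lambda(z)$, we have $c(z,y)\le\iota(z)$ coordinatewise. Hence $\iota(z)\in A$ and $c(z,y)\in\Phi(\iota(z))\cap A_p$.

Conversely, let $c\in C$ satisfy $c\le\iota(z)$. The vector $\nu=(1-2z_1,\dots,1-2z_q,1)$ has positive coordinates, and
$$\langle\nu,\gamma(z')-\gamma(z)\rangle=\|z'-z\|^2\qquad\text{for all } z'\in Z.$$
Write $c=\sum_a\mu_a\,c(z^a,y^a)$ as a convex combination with positive weights. Applying $\nu$ to the last $q+1$ coordinates of $c-\iota(z)$ gives $\sum_a\mu_a\|z^a-z\|^2\le0$. So every $z^a$ equals $z$. Since $\Lambda(z)$ is convex and $c(z,\cdot)$ is affine, $c=c(z,y)$ for some $y\in\Lambda(z)$. □

**Example 2** Take $k=q=1$ and $Z=[-\frac14,\frac14]$. Let $\Lambda(z)=\{\operatorname{sign}z\}$ for $z\ne0$, and $\Lambda(0)=[-1,1]$. Theorem 3 gives a semialgebraic set $A\subset\mathbb R^4$ with recession cone $\mathbb R^4_+$, compact convex $A_p$ and no continuous decomposition.

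**Example 3** With the same $k$, $q$ and $Z$, let $\Lambda(z)=[h(z-),h(z+)]$. Here $h:\mathbb R\to\mathbb R$ is bounded and increasing, with jumps on a dense set. No selection of $\Lambda$ is continuous on a nondegenerate interval.

Let $s$ be any decomposition of the corresponding set $A\subset\mathbb R^4$. Suppose that $A$ is covered by countably many closed sets $E_i$ such that each restriction $s|_{E_i}$ is continuous. By Baire's theorem, some $\iota^{-1}(E_i)$ contains a nondegenerate interval. The first coordinate of $s\circ\iota$ is a continuous selection of $\Lambda$ on that interval, a contradiction.

Thus the first Baire class in Proposition 1 cannot be improved to piecewise continuity, even with countably many closed pieces and with $A_p$ compact and convex.

For an individual set, whatever its recession cone, every obstruction is local. One small continuous improvement near each non-Pareto point is enough.

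**Theorem 4** *The set $A$ has a continuous decomposition if and only if the following holds. For every $x\in A\setminus A_p$, there exist a relatively open neighborhood $U$ of $x$ in $A$ and a continuous selection $g$ of $\Phi|_U$ with $g(x)\ne x$.*

*Proof* Necessity is clear. For sufficiency we may assume that $A\ne A_p$.

Given $x$, $U$ and $g$, choose a continuous function $\chi:A\to[0,1]$ with support in $U$ and $\chi(x)=1$. The map
$$y\mapsto y+\chi(y)\,\frac{g(y)-y}{1+\|g(y)-y\|},$$
extended by the identity outside $U$, is a continuous selection of $\Phi$ on $A$. It moves $x$, and it moves no point by more than $1$. The set of points that it moves is open in $A$. By the Lindelöf property, there is a sequence $g_1,g_2,\dots$ of such maps that together move every point of $A\setminus A_p$.

The map $T=\sum_{i\ge1}2^{-i}g_i$ is a continuous selection of $\Phi$. By (2), $\ell(y-T(y))>0$ for $y\notin A_p$. So the fixed points of $T$ are exactly the points of $A_p$.

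The iterates $T^j(x)$ stay in the compact set $\Phi(x)$, and (2) gives
$$2\sum_{j\ge0}\|T^j(x)-T^{j+1}(x)\|\le\sup_j\ell(x-T^j(x))<\infty.$$
Hence they converge to a fixed point $s(x)\in\Phi(x)\cap A_p$.

To prove that $s$ is continuous, fix $x$ and $\varepsilon>0$, and put $a=s(x)$. Since $\Phi(a)=\{a\}$, Lemma 1 gives a relatively open neighborhood $V$ of $a$ such that $\Phi(y)$ lies within distance $\varepsilon$ of $a$ for all $y\in V$. Choose $j$ with $T^j(x)\in V$. For $x'$ near $x$, we also have $T^j(x')\in V$. Since $s(x')\in\Phi(T^j(x'))$, it follows that $\|s(x')-a\|\le\varepsilon$. □

He and Sun [6] suggest studying sets defined by convex polynomials. For such sets, the pathology of Example 2 cannot occur. The property of convex polynomials that we use is familiar from parametric optimization [3].

**Corollary 1** *Let $A=\{x:f_1(x)\le0,\dots,f_N(x)\le0\}$ be nonempty and contain no line, where each $f_i$ is a convex polynomial on $\mathbb R^n$. Then $A$ has a continuous decomposition. In particular, $A_p$ is closed.*

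*Proof* Let $x\in A\setminus A_p$, and choose $d\in K\setminus\{0\}$ with $x-d\in A$.

If $f_i(x)=0$, then the convex polynomial $t\mapsto f_i(x+td)$ is nonpositive on $[-1,\infty)$ and vanishes at $0$. It therefore vanishes identically. Consequently $f_i$ is constant on every line parallel to $d$ [11, Section 8].

If $f_i(x)<0$, then $f_i(x-d/2)<0$ by convexity. Hence $f_i(y-d/2)<0$ for $y$ near $x$.

Thus $g(y)=y-d/2$ is a selection of $\Phi$ near $x$ in $A$, and Theorem 4 applies. □

## 4 An application to Minkowski sums

Let $B$ and $C$ be nonempty compact convex subsets of $\mathbb R^m$. The sum $C+B$ *splits continuously* if there is a continuous map $c:C+B\to C$ with $x-c(x)\in B$ for all $x\in C+B$. This is the case of constant multifunctions in the splitting problem studied in [2,10].

**Theorem 5** *Let $B\subset\mathbb R^m$ be nonempty, compact and convex. The sum $C+B$ splits continuously for every nonempty compact convex set $C\subset\mathbb R^m$ if and only if $B$ has no face of dimension $r$ with $1\le r\le m-2$.*

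*Proof* Necessity follows from Proposition 2.

For sufficiency, let $K\subset\mathbb R^{m+1}$ be the cone generated by $B\times\{1\}$. It has no face of dimension between $2$ and $m-1$. Put $A=(C\times\{0\})+K$. By Lemma 4, $A_\infty=K$ and $A_p=C\times\{0\}$, which is closed. Theorem 2 gives a continuous decomposition $s$ of $A$. By Lemma 4 again, the formula $s(x,1)=(c(x),0)$ defines a continuous splitting of $C+B$. □

**Remark 1** Strict convexity is not necessary in Theorem 5, because faces of dimension $m-1$ are harmless. A half-ball, for instance, splits continuously against every $C$. In $\mathbb R^3$, however, a single face of dimension one destroys the property, even if the boundary of $B$ is smooth.

Theorems 1, 2 and 5 concern continuity only. It would be interesting to know which bodies $B$ admit a Lipschitz splitting against every compact convex set $C$. The Euclidean ball does, by metric projection onto $C$.
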